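# A dichotomy for local computations in Dempster–Shafer theory of evidence

Claude

*Autonomous unpublished manuscript*

**Keywords:** Belief network; Composition operator; Dempster's rule; Conditioning; Graphical model; Computational complexity

**Abstract**

In probability theory the cost of local computations is linear in the number $q$ of configurations of the largest clique. The corresponding exact procedures for belief functions are exponential in $q$. We determine when approximation can avoid this cost. We consider networks of binary variables built from a fixed finite set of linear local rules, which includes fair coins, vacuous variables, Boolean gates and some extension of Bayesian conditioning.

If every rule is Dempster's combination with a fixed assignment, a randomised local procedure approximates the plausibilities of all events on all cliques with small relative error. Its cost is nearly quadratic in $q$ and polynomial in the size of the network, for any conflict short of total. If even one rule has another form, it is NP-hard to tell belief 0.9 in a hypothesis from belief 0.9 in its negation, already when $q$ is linear in the size of the network. In this case, with no complexity assumption, the number of bits that must cross a separator can be exponential in the number of its configurations.

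Belief networks defined by the operator of composition are on the hard side. Decomposable compositional models with explicitly listed clique marginals can nevertheless be combined, approximately and in polynomial time, with any local evidence that does not totally conflict with them.

## 1. Introduction

The method of Lauritzen and Spiegelhalter [13] processes each clique of a probabilistic network at a cost proportional to the number $q$ of its configurations. A belief function [18] on the same clique has up to $2^q-1$ masses. A procedure for belief functions can therefore be perfectly local and still take time doubly exponential in the treewidth.

There are two main ways to assemble a multidimensional belief function from small pieces. Shenoy and Shafer [19] use Dempster's rule. Jiroušek, Vejnarová and Daniel [9] use an operator of composition. For the second approach Jiroušek [7] described a counterpart of the Lauritzen–Spiegelhalter method (see also [8]). A belief network is converted into a decomposable model, which is then conditioned locally, provided that the observed value has positive belief. Neither approach comes with a bound polynomial in $q$.

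We ask which ways of building and updating a model permit such a bound. We study all *local rules*. These are the operations that are linear before normalisation and commute with marginalising or recoding the variables they do not read. They include Dempster's combination, composition with a given assignment, and Dempster's and geometric conditioning.

The answer is Theorem 1. Fix finitely many local rules on binary variables, including coins, vacuous variables, Boolean gates and some extension of Bayesian conditioning. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, *approximate inference takes time polynomial in the size of the network and in $q$ if and only if every rule is an instance of Dempster's combination.* The same boundary separates nearly quadratic from exponential message length, and this part is unconditional. Dempster's conditioning is not assumed: the requirement of efficiency selects it too.

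We also settle the cost of the two stages of the method of [7]. For belief networks of logarithmic treewidth, the query studied there is NP-hard to approximate (Corollary 1). Once a decomposable model is given explicitly, Dempster's conditioning can be approximated locally in polynomial time, assuming only that the evidence has positive plausibility (Theorem 2).

Several earlier results are close to ours.

- Local rules extend the specialisation matrices studied by Klawonn and Smets [12], who characterised Dempster's rule among them by commutativity. Proposition 3 is essentially their criterion.
- Exact evaluation of Dempster's rule is #P-complete [16]. Approximate inference in Bayesian networks is NP-hard [5], but only when their tables are large. The idea of amplifying any small departure from a law into the power to solve NP-complete problems appears in the work of Abrams and Lloyd on quantum mechanics [1].
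- A *single* plausibility in a Shenoy–Shafer network is a ratio of weighted model counts of decomposable circuits. Its approximability in time polynomial in $q$ and the network size can thus be deduced from the counting algorithms of [2,14,21]. Theorem 2 adds a guarantee for all $2^q$ events at once, at nearly quadratic cost, with an output that is again a basic assignment.
- Reducing the number of focal elements is an old theme [6,20]. Nearly linear approximations of an explicitly listed plausibility function follow from sparsification results [3,17]. We construct them for a combination without listing its focal elements. Our sampling device comes from [11]; importance sampling for Dempster's rule appears in [15].

The remainder of this section fixes notation. Section 2 introduces local rules and Section 3 states the dichotomy. Sections 4 and 5 prove its two halves.

### 1.1. Notation

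Each variable $i$ has a finite frame $\mathbf X_i$, and $\mathbf X_K=\prod_{i\in K}\mathbf X_i$. The frame $\mathbf X_\emptyset$ has one point. Projections are denoted by $x^{\downarrow K}$ and $A^{\downarrow K}$. For a subset $C$ of a product $X\times Z$ we also write $C^{\downarrow X}$. The *join* of $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ is

$$A\bowtie B=\{x\in\mathbf X_{K\cup L}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$

Sets $K_1,\dots,K_r$, which we call cliques, have the *running intersection property* (RIP) if for each $i>1$ there is $j<i$ with $K_i\cap(K_1\cup\dots\cup K_{i-1})\subseteq K_j$. Repetitions are allowed. Linking each $i$ to such a $j$ gives a *join tree*. Any variable that occurs on both sides of an edge $ij$ belongs to $S_{ij}=K_i\cap K_j$.

### 1.2. Assignments

An *assignment* $\mu$ is a nonnegative function on the nonempty subsets of a frame. Sets of positive mass are its *focal elements*. It is a *basic assignment* if its total mass is 1. We write $[C]$ for the unit mass on $C$, with $[\emptyset]=0$, and put

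$$Pl_\mu(A)=\sum_{C\cap A\ne\emptyset}\mu(C),\qquad Bel_\mu(A)=\sum_{C\subseteq A}\mu(C).$$

By Möbius inversion, $Pl_\mu$ determines $\mu$. Marginals and conjunctive combinations are

$$\mu^{\downarrow L}=\sum_C\mu(C)[C^{\downarrow L}],\qquad \mu\otimes\nu=\sum_{B,C}\mu(B)\nu(C)[B\bowtie C].$$

Dempster's rule is $\otimes$ followed by normalisation. A variable is *precise* if it takes a single value within each focal element. In algorithms an assignment is a list of weighted bit vectors.

Let $\Delta(\mu,\nu)$ be the least $\varepsilon\in[0,\infty]$ such that

$$e^{-\varepsilon}Pl_\mu(A)\le Pl_\nu(A)\le e^{\varepsilon}Pl_\mu(A)\quad\text{for all }A.$$

This distance satisfies the triangle inequality. For basic assignments, $\Delta\le\varepsilon$ also implies that all beliefs differ by at most $e^\varepsilon-1$.

**Proposition 1** (Stability). *The distance $\Delta$ does not increase when both arguments are marginalised, or combined with the same assignment. It at most doubles under normalisation. For $c_j\ge0$,*

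$$\Delta\Big(\sum_jc_j\mu_j,\sum_jc_j\nu_j\Big)\le\max_j\Delta(\mu_j,\nu_j).$$

**Proof.** For $\mu$ on $\mathbf X_K$ we have

$$Pl_{\mu^{\downarrow L}}(A)=Pl_\mu(A\times\mathbf X_{K\setminus L}),\qquad Pl_{\mu\otimes\nu}(A)=\sum_B\nu(B)\,Pl_\mu\big((A\bowtie B)^{\downarrow K}\big).$$

These expressions, like the sums in the statement, are nonnegative linear combinations of plausibilities. Normalisation divides by the plausibility of the whole frame. $\square$

### 1.3. Operator of composition

Let $m_1,m_2$ be basic assignments on $\mathbf X_K,\mathbf X_L$, and let $S=K\cap L$. Their *composition* $m_1\triangleright m_2$ [9] is the law of the following random set. Draw $C$ from $m_1$. If $C^{\downarrow S}$ is focal for $m_2^{\downarrow S}$, draw $R$ from $m_2$ conditionally on $R^{\downarrow S}=C^{\downarrow S}$ and return $C\bowtie R$. Otherwise return $C\times\mathbf X_{L\setminus K}$. Repeated compositions are evaluated from the left.

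As in [7, Section 5.1], a *belief network* is presented as $m_1\triangleright\dots\triangleright m_N$. Here $m_i$ is defined on variable $i$ and its parents in an acyclic graph, and parents precede their children.

A basic assignment $m$ is *decomposable* if $m=m^{\downarrow K_1}\triangleright\dots\triangleright m^{\downarrow K_r}$ for a sequence with RIP. A random focal element of $m$ is then the join of its projections $B_1,\dots,B_r$ onto the cliques. Each $B_i$ is drawn using only the projection onto $S_{ij}$ of its earlier neighbour $B_j$. Hence the random sets $B_i$ form an ordinary Markov field on the join tree.

## 2. Local rules

A rule reads some variables, with joint frame $X$, and creates new ones, with joint frame $Y$. Either group may be empty. The frame of the remaining variables is $Z$.

**Definition 1** (Local rule). A *local rule* $\kappa$ consists of an assignment $\kappa_D$ on $D\times Y$ for every nonempty $D\subseteq X$. It maps an assignment $\mu$ on $X\times Z$ to

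$$\kappa\mu=\sum_C\mu(C)\sum_R\kappa_{C^{\downarrow X}}(R)\,[C\bowtie R].$$

It is *conjunctive* if there is an assignment $e$ on $X\times Y$ such that $\kappa\mu=\mu\otimes e$ for all $Z$ and $\mu$.

A local rule commutes with marginalising out variables of $Z$. We may therefore discard a variable as soon as it is no longer needed.

**Example:** By Section 1.3, $m\mapsto m\triangleright m_2$ is a local rule. So is the incorporation of an observation. Suppose that a rule reads one binary variable, makes the value 1 certain, and acts as Bayesian conditioning when the variable is precise. Up to a constant factor it has the form

$$\kappa_{\{1\}}=[\{1\}],\qquad\kappa_{\{0\}}=0,\qquad\kappa_{\{0,1\}}=\alpha\,[\{1\}]\qquad(\alpha\ge0).$$

We call these *observation rules*. The value $\alpha=1$ gives Dempster's conditioning. The value $\alpha=0$ gives geometric conditioning, which is the one used in [7]. There it is written $m_{|i;1}\triangleright m$, where $m_{|i;1}=[\{1\}]$ on $\mathbf X_i$.

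The form in Definition 1 follows from two general requirements.

**Proposition 2** (Form of linear local operations). *For every finite $Z$, let $\Phi_Z$ be a linear map from assignments on $X\times Z$ to assignments on $Y\times Z$. Suppose that these maps commute with taking images of focal elements under every map $Z\to Z'$. Then there is a local rule $\kappa$ such that $\Phi_Z\mu=(\kappa\mu)^{\downarrow Y\times Z}$ for all $Z$ and $\mu$.*

**Proof.** Fix a nonempty $D\subseteq X$. For a surjection $g:Z\to D$, let $C_g=\{(g(z),z):z\in Z\}$ and $\nu_g=\Phi_Z[C_g]$. Define $\kappa_D=\nu_{\mathrm{id}}$, read as an assignment on $D\times Y$. We claim that a focal element of $\nu_g$ containing $(y,z)$ also contains $(y,z')$ whenever $g(z')=g(z)$.

Fix $x\in D$ and $y\in Y$. Let $g_2$ and $g_3$ have fibres $\{1,2\}$ and $\{1,2,3\}$ over $x$, and one-point fibres elsewhere. For a nonempty proper subset $J\subset\{1,2,3\}$, map $J$ to 1 and its complement to 2. This gives

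$$Pl_{\nu_{g_3}}(\{y\}\times J)=Pl_{\nu_{g_2}}(\{(y,1)\}).$$

Comparing $J=\{i\}$ with $J=\{i,j\}$ shows that every focal element containing $(y,j)$ contains $(y,i)$. So the claim holds over $x$ for $g_3$, and by taking images it holds for $g_2$. For general $g$ and distinct $z,z'$ over $x$, map $z'$ to 1 and the rest of its fibre to 2, and collapse the other fibres. The claim for $g_2$ then gives it for $g$.

Each focal element of $\nu_g$ is thus the full preimage of its image under $g$. The image of $\nu_g$ is $\kappa_D$, so the required formula holds for $\mu=[C_g]$. An arbitrary nonempty $C\subseteq X\times Z$ is the image, under the projection $C\to Z$, of the set $C_g$ defined by the projection $g:C\to C^{\downarrow X}$. Both sides of the formula commute with this map. Linearity completes the proof. $\square$

**Proposition 3** (Conjunctive rules). *A local rule is conjunctive if and only if $Pl_{\kappa_D}(A)=Pl_{\kappa_X}(A)$ for all nonempty $D\subseteq X$ and all $A\subseteq D\times Y$.*

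**Proof.** The condition says that $\kappa_D$ and $[D]\otimes\kappa_X$ have the same plausibilities, so it is equivalent to $\kappa_D=[D]\otimes\kappa_X$ for all $D$. Substituting this into Definition 1 gives $\kappa\mu=\mu\otimes\kappa_X$. Conversely, if $\kappa\mu=\mu\otimes e$ for all $\mu$, then $\mu=[D]$ gives $\kappa_D=[D]\otimes e$, and in particular $\kappa_X=e$. $\square$

## 3. Networks

**Definition 2** (Calculus). A *calculus* is a finite set of local rules on binary variables, with rational masses, that contains an observation rule and the following *elementary rules*:

- a *coin*, which creates a variable with assignment $\frac12[\{0\}]+\frac12[\{1\}]$;
- *ignorance*, which creates a variable with assignment $[\{0,1\}]$;
- a *gate* for each Boolean function $f$ of at most three arguments, given by $\kappa_D=[\{(x,f(x)):x\in D\}]$.

The elementary rules favour neither of the two approaches. They are conjunctive, and they are also compositions. For a gate, compose with the basic assignment that gives equal masses to the graphs of all restrictions $f|_D$.

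**Definition 3** (Network). A *network* is a sequence of steps, each applying a rule to distinct variables created earlier. It starts from the unit mass on $\mathbf X_\emptyset$. Its *result* is the final assignment, assumed nonzero, after normalisation. It is given with a sequence $K_1,\dots,K_r$ with RIP, such that the variables read or created by any one step lie in one clique. Its *size* $N$ is the maximum of $r$ and the number of steps. Its *table size* is $q=\max_i|\mathbf X_{K_i}|$.

Our lower bounds concern a very weak form of inference. In the *query problem* we are given a network and a variable, one of whose two values has belief at least 0.9 in the result. We must say which value it is.

To measure message length we use the *split query problem*. One party knows an initial segment of the steps and another knows the rest. Among the variables created in the first segment, only those in a nonempty set $S$ are later read or queried. Put $q_S=|\mathbf X_S|$. The parties have unlimited computing power, and we count the bits they exchange.

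**Theorem 1** (Dichotomy). *Fix a calculus. The implied constants below may depend on it.*

*(a) Suppose that all its rules are conjunctive.*

1. *For $\varepsilon,\delta\in(0,\frac12]$, a randomised algorithm computes a basic assignment on each clique in an expected number*
$$O\big(N^3q^2\varepsilon^{-2}\log^2(Nq/\delta)\big)$$
*of operations. With probability at least $1-\delta$, all these assignments are within $\Delta$-distance $\varepsilon$ of the marginals of the result.*
2. *The split query problem can be solved with one message of $O\big(q_S(q_S+\log N)\log^2q_S\big)$ bits.*

*(b) Suppose that some rule is not conjunctive.*

1. *The query problem is NP-hard, even for networks with $q=O(N)$.*
2. *For every power of two $q_S\ge8$, any randomised protocol for the split query problem with error at most $1/3$ needs $\Omega(2^{q_S/4})$ bits in the worst case. This holds with any number of rounds, and for networks with $\log N=O(q_S)$.*

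An operation means an arithmetic operation, an elementary step on a list, or a draw of a uniform or exponential random number. Remark 2 discusses finite precision.

## 4. Rules that are not conjunctive

A configuration of $\ell$ binary variables holds $\ell$ bits, whereas a focal element holds about $2^\ell$ bits. We show that any non-conjunctive rule can consult these bits repeatedly without destroying them.

### 4.1. Probing a focal element

**Proposition 4** (Probe). *Let a calculus contain a non-conjunctive rule. Then there are a frame $X$ of binary variables, a nonempty $D\subset X$, distinct numbers $\pi_0,\pi_1\ge0$ and a fixed sequence of steps with the following property. Let $C\subseteq X\times Z$ contain $D\times C^{\downarrow Z}$. Applying the steps to $[C]$ and marginalising to $Z$ gives*

$$\pi_0\,[C^{\downarrow Z}]\ \text{ if }C^{\downarrow X}=D,\qquad\pi_1\,[C^{\downarrow Z}]\ \text{ if }C^{\downarrow X}=X.$$

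*The steps read no variable of $Z$.*

**Proof.** If the observation rule has $\alpha\ne1$, use it as the only step, with $X=\{0,1\}$, $D=\{1\}$, $\pi_0=1$ and $\pi_1=\alpha$.

Otherwise Dempster's conditioning is available. Let $\kappa$ be non-conjunctive. By Proposition 3 there are $D$ and $A\subseteq D\times Y$ such that $\pi_0=Pl_{\kappa_D}(A)$ differs from $\pi_1=Pl_{\kappa_X}(A)$. Apply $\kappa$, compute the indicator of $A$ with gates, and observe that it equals 1. After discarding the outputs of the gates we have

$$\sum_R\kappa_{C^{\downarrow X}}(R)\,[C\bowtie(R\cap A)].$$

If $R\cap A\ne\emptyset$, it contains a point $(x,y)$ with $x\in D$. Since $\{x\}\times C^{\downarrow Z}\subseteq C$, the set $C\bowtie(R\cap A)$ projects onto all of $C^{\downarrow Z}$. The total mass of these sets $R$ is $\pi_0$ or $\pi_1$, respectively. $\square$

### 4.2. A focal element as a memory

Call a variable *live* from its creation until its last use. A Boolean function in disjunctive normal form can be computed by a linear number of gates with a bounded number of live auxiliary variables: keep a running conjunction and a running disjunction.

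Let $n=2^\ell\ge2$. Create an *address* $a$ consisting of $\ell$ variables by the ignorance rule, and identify its values with $1,\dots,n$. Create a *data* variable $d=0$. For $j=1,\dots,n$, toss a coin $b_j$ and replace $d$ by a new variable, equal to $b_j$ if $a=j$ and to the old $d$ otherwise. Keep only $a$, the last $d$, and $b_1$.

This takes $O(n\ell)$ steps. The marginal on $(a,d,b_1)$ is

$$2^{-n}\sum_{b\in\{0,1\}^n}[C_b],\qquad C_b=\{(j,b_j,b_1):1\le j\le n\}.\tag{1}$$

The frame has only $4n$ points, but each focal element records all $n$ coins.

**Proposition 5** (Rewarding a predicate). *Given a probe as in Proposition 4, there is a constant $\theta>1$ with the following property. Let $g$ be a Boolean function of the bits $b_j$, $j\in J$, where $J\neq\emptyset$. There is a sequence of $O(2^{|J|}|J|\ell)$ steps, with a bounded number of live auxiliary variables, that transforms every marginal*

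$$\sum_bW(b)[C_b]\quad\text{into}\quad c\sum_b\theta^{g(b)}W(b)[C_b],$$

*where $c>0$ does not depend on $b$.*

**Proof.** We first construct a *test* for a pattern $\beta\in\{0,1\}^J$.

1. Compute a variable $h$ that equals 1 exactly when $a\in J$ and $d\ne\beta_a$.
2. Toss coins $c_1,c_2$. Put $v=h$ if $c_1=1$, and $v=c_2$ otherwise.
3. Create $u\in X$ by the ignorance rule. Put $x=u$ if $v=1$ or $u\in D$. Otherwise let $x$ be a fixed point of $D$.
4. Discard all auxiliary variables except $x$, apply the probe to $x$, and marginalise to $(a,d,b_1)$.

Follow a single focal element $C_b$. The value $h=1$ occurs at some point of it exactly when $b$ disagrees with $\beta$ on $J$. So the value $v=1$ occurs for one of the four coin outcomes if $b$ agrees with $\beta$, and for three of them otherwise.

For each coin outcome, the set presented to the probe contains $D\times C_b$ and projects onto $C_b$. Its projection onto $X$ is $X$ if $v=1$ occurs, and $D$ otherwise. By Proposition 4, the test multiplies $[C_b]$ by

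$$\rho_0=\tfrac14(3\pi_0+\pi_1)\ \text{ if $b$ agrees with }\beta,\qquad\rho_1=\tfrac14(\pi_0+3\pi_1)\ \text{ otherwise}.$$

These numbers are positive and distinct. Put $\theta=\max(\rho_0/\rho_1,\rho_1/\rho_0)$.

Each $b$ agrees with exactly one pattern. If $\rho_0>\rho_1$, test all patterns with $g(\beta)=1$. The resulting factor is proportional to $\theta^{g(b)}$. If $\rho_0<\rho_1$, test all patterns with $g(\beta)=0$. The factor is then proportional to $\theta^{-(1-g(b))}$, and hence again to $\theta^{g(b)}$. $\square$

**Proof of Theorem 1(b).** Let $g_1,\dots,g_M$ be Boolean functions of $b_2,\dots,b_n$. Choose an integer $T=O(n)$ with $\theta^T\ge9\cdot2^n$. Starting from (1), reward the predicate "$b_1=1$" $T$ times. Then, for each $j$, reward the predicate "$b_1=0$ or $g_j=1$" $2T$ times.

All sets $C_b$ with $b_1=0$ end with the same mass $W>0$, so their total is $2^{n-1}W$. A set $C_b$ with $b_1=1$ ends with mass $W\theta^{T-2Tf}$, where $f$ is the number of functions $g_j$ that vanish at $b$. There are two cases.

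- If the $g_j$ can be satisfied simultaneously, the sets with $b_1=1$ have total mass at least $18\cdot2^{n-1}W$.
- Otherwise their total mass is at most $2^{n-1}W/18$.

The variable $b_1$ is precise. Thus in the result $Bel(b_1=1)>0.9$ in the first case, and $Bel(b_1=0)>0.9$ in the second.

For part 1, let the $g_j$ be the clauses of a 3-CNF formula, padded to $n-1$ variables. Each rewarded predicate involves at most four bits, so the network can be constructed in polynomial time. Let $K_t$ consist of the variables live at step $t$, keeping $b_1$ live to the end. Every variable occurs in consecutive sets, so RIP holds. Also $|K_t|\le\ell+O(1)$. Hence $q=O(n)=O(N)$.

For part 2, let $M=2$ and let $g_1,g_2$ be the indicators of arbitrary subsets of $\{0,1\}^{n-1}$. Give the second party the steps that involve $g_2$, and the first party all earlier steps. Then $S$ consists of $a,d,b_1$, so $q_S=4n$, and $\log N=O(n)$. The answer tells whether the two subsets intersect. By [10], deciding this for subsets of a universe of size $U$, with error at most $1/3$, requires $\Omega(U)$ bits in any randomised protocol. Here $U=2^{n-1}$. $\square$

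### 4.3. Belief networks

The construction applies to the exact query of [7], under the positivity assumption made there.

**Corollary 1.** *Consider belief networks $m=m_1\triangleright\dots\triangleright m_N$ of binary variables with at most three parents each, given with a triangulation of the moral graph whose cliques have at most $\log_2N+O(1)$ variables. Let $i,j$ be precise variables with $m^{\downarrow\{i\}}(\{1\})>0$. It is NP-hard to decide whether*

$$(m_{|i;1}\triangleright m)^{\downarrow\{j\}}(\{1\})$$

*is at least 0.9 or at most 0.1. The same holds with Dempster's conditioning.*

**Proof.** Let $m_*$ on a pair $(x,x')$ give mass $1/3$ to each of

$$\{(1,1)\},\qquad\{(0,0)\},\qquad\{(0,0),(1,0)\}.$$

Composition with $m_*$ creates a precise variable $x'$. It equals 1 exactly when the current focal element projects onto $\{1\}$ in the variable $x$. Observing $x'=1$ afterwards gives a probe with $D=\{1\}$, $\pi_0=1$ and $\pi_1=0$. Use this probe in the proof of Theorem 1(b), part 1.

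Every step other than an observation is a composition that creates one variable with at most three parents. An observation of a precise variable merely deletes focal elements, whatever $\alpha$ is, and later steps do not alter that variable. All observations can therefore be postponed to the end.

Maintain a running conjunction of the variables $x'$, and let $i$ be its last value. This variable is precise, and observing that it equals 1 is equivalent to making all the observations. Its value 1 has positive mass because $W>0$. Take $j=b_1$. The sets of live variables define the required triangulation. $\square$

**Remark 1.** A Bayesian network on any of these graphs can be evaluated exactly in polynomial time. For belief networks the obstacle is the conversion stage. By Theorem 2 below, a polynomial-time conversion of these networks into explicitly listed decomposable models would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

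## 5. Local computations

By Proposition 1, a message may be replaced by a nearby assignment, and no later conjunctive combination will magnify the error. We first find such a replacement with few focal elements. Variables need not be binary in this section.

### 5.1. Compression of a combination

**Proposition 6** (Compression). *Let $\mu_1,\mu_2$ be lists of at most $F$ focal elements on a frame $X$ with at most $q$ points. Let $\varepsilon,\delta\in(0,\frac12]$ and $L=\log(q/\delta)$. In an expected number $O(qF+q^2L^2/\varepsilon^2)$ of operations one can compute a list $\hat\mu$ of expected length $O(qL^2/\varepsilon^2)$ such that $\Delta(\hat\mu,\mu_1\otimes\mu_2)\le\varepsilon$ with probability at least $1-\delta$.*

**Proof.** Put $\mu=\mu_1\otimes\mu_2$, $Pl=Pl_\mu$ and

$$pl(y)=Pl(\{y\})=Pl_{\mu_1}(\{y\})\,Pl_{\mu_2}(\{y\}).$$

Delete the points with $pl(y)=0$, which lie in no focal element of $\mu$. If no point remains, return 0. Set

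$$t=\lceil\log_2(6q/\delta)\rceil,\qquad H=\sum_{j=1}^q\frac1j,\qquad\eta=\varepsilon/4,\qquad\gamma=\eta^2/t.$$

We shall use the bound

$$\sum_{\emptyset\ne A\subseteq X}2^{-t|A|}\le(1+2^{-t})^q-1\le2q2^{-t}\le\delta/3.\tag{2}$$

**A. Sampling.** A *draw at $y$* chooses independently, for $i=1,2$, a focal element $C_i\ni y$ of $\mu_i$ with probability proportional to its mass. The set $C=C_1\cap C_2$ then has law $\mu(C)/pl(y)$ on the sets containing $y$. Alias tables [22], built in $O(qF)$ operations, give pointers to $C_1,C_2$ in constant time. Membership in $C$ can then be tested in constant time.

Let $Y\subseteq X$ be ordered, and let $\lambda_y>0$ be non-increasing along this order. For each $y\in Y$, make draws at $y$ according to an independent Poisson process of rate $\lambda_y\,pl(y)$. After a draw, scan $Y$ backwards from $y$ until a point of $C$ is found. Keep $C$ if there is none.

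Draws at $y\in C\cap Y$ produce $C$ at rate $\lambda_y\mu(C)$. The kept copies of the different sets $C$ therefore form independent Poisson processes of rates $\lambda_{y(C)}\mu(C)$, where $y(C)$ is the first point of $C\cap Y$. For a fixed $C$, the scans from different points of $C\cap Y$ cover disjoint parts of $Y$, and $\lambda_y\le\lambda_{y(C)}$ for all of these points. So the expected work is $O(q)$ times the expected number of kept sets.

**B. Finding the scales.** Run the sampler with all $\lambda_y=1$, starting from $Y=X$. Charge each kept set $C$ to $y(C)$. When $y$ receives its $t$-th charge, record the time $\tau_y$ and remove $y$ from $Y$. Stop when $Y$ is empty. At most $qt$ sets are kept, so the expected cost is $O(q^2t)$.

Write $\tau(A)=\max_{y\in A}\tau_y$, and let $Y_s$ be the set $Y$ at time $s$. The waiting time for the next charge has mean $1/Pl(Y)$. Hence

$$\mathbb E\sum_C\mu(C)\tau(C)=\mathbb E\int_0^\infty Pl(Y_s)\,ds\le qt.\tag{3}$$

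Equivalently, we may let copies of every $C$ arrive at rate $\mu(C)$ and ignore those that miss the current $Y$. Fix $A$ with $|A|=k\geq1$, and put $s=tk/(6Pl(A))$. If $\tau(A)\le s$, at least $tk$ sets meeting $A$ have arrived by time $s$. Their number is Poisson with mean $tk/6$, so this has probability at most $(e/6)^{tk}\le2^{-tk}$. By (2), except with probability $\delta/3$,

$$\tau(A)>\frac{t|A|}{6Pl(A)}\quad\text{for all nonempty }A.\tag{4}$$

Define $p(y)=t/(6H\tau_y)$. From now on, list any set $A$ as $a_1,\dots,a_k$ in order of decreasing $p$. Applying (4) to $\{a_1,\dots,a_j\}$ gives $p(a_j)\le Pl(A)/(Hj)$. Consequently

$$\sum_{y\in A}p(y)\le Pl(A).\tag{5}$$

**C. The output.** Run the sampler afresh for one unit of time, with $Y=X$ ordered by increasing $p$ and with $\lambda_y=1/(\gamma p(y))$. Give each kept copy of $C$ the mass

$$w(C)=\gamma\min_{y\in C}p(y).$$

This is $\hat\mu$. The numbers of copies are independent Poisson variables with means $\mu(C)/w(C)$. By (3), the expected length of the list is at most $6Hqt/\eta^2$. This proves the bounds on length and cost.

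**D. Accuracy.** Condition on the outcome of part B. Fix a nonempty $A$ and a sign $\sigma=\pm1$. Let $\mathcal F_j$ consist of the sets that contain $a_j$ but none of $a_1,\dots,a_{j-1}$. Let $u_j$ and $\hat u_j$ be their total masses under $\mu$ and $\hat\mu$. Then $\sum_ju_j=Pl(A)$ and $\sum_j\hat u_j=Pl_{\hat\mu}(A)$.

For $C\in\mathcal F_j$ we have $w(C)\le\gamma p(a_j)$. Put $\zeta=\sigma\eta/(\gamma p(a_j))$, so that $|\zeta w(C)|\le1$. Since $e^z-1-z\le z^2$ for $|z|\le1$,

$$\log\mathbb E\,e^{\zeta(\hat u_j-u_j)}=\sum_{C\in\mathcal F_j}\frac{\mu(C)}{w(C)}\big(e^{\zeta w(C)}-1-\zeta w(C)\big)\le\frac{\eta^2u_j}{\gamma p(a_j)}.$$

Thus the independent variables

$$\xi_j=\frac{\sigma(\hat u_j-u_j)-\eta u_j}{p(a_j)}$$

satisfy $\mathbb E\,e^{\eta\xi_j/\gamma}\le1$. Markov's inequality gives $\Pr(\xi_1+\dots+\xi_k>\eta k)\le e^{-tk}$. By (2), except with probability $2\delta/3$, this event occurs for no $A$ and no $\sigma$.

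An initial segment $\{a_1,\dots,a_j\}$ of $A$ has the same variables $\xi_1,\dots,\xi_j$. So all partial sums of the numbers $\xi_j-\eta$ are nonpositive. The numbers $p(a_j)$ are positive and decreasing, and summation by parts gives $\sum_jp(a_j)(\xi_j-\eta)\le0$. Together with (5), this yields

$$\sigma\big(Pl_{\hat\mu}(A)-Pl(A)\big)\le\eta Pl(A)+\eta\sum_{y\in A}p(y)\le\frac\varepsilon2Pl(A).$$

Hence $\Delta(\hat\mu,\mu)\le\varepsilon$, except with total probability $\delta$. $\square$

A single list is compressed by taking $\mu_2=[X]$.

**Remark 2.** The times $\tau_y$ are needed only within a constant factor. Rounding them up to powers of two, with a fixed way of breaking ties, preserves (4) and (5) and at most doubles the cost. For rational input the masses are then rational, and the random numbers need only polynomially many digits, at a negligible extra probability of failure. Polynomial bounds on operations thus give polynomial-time algorithms in the usual sense.

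### 5.2. Propagation

The next theorem covers both kinds of model. A vacuous $m$ gives a Shenoy–Shafer network. Taking $e_i=[E_i]$ gives Dempster's conditioning of a decomposable model on local events $E_i$ whose conjunction has positive plausibility.

**Theorem 2** (Local approximation). *Let $m=m^{\downarrow K_1}\triangleright\dots\triangleright m^{\downarrow K_r}$ be decomposable, with $|\mathbf X_{K_i}|\le q$ and with each clique marginal given as a list of at most $k$ focal elements. Let $e_i$ be assignments on $\mathbf X_{K_i}$ with $F$ focal elements in total, and suppose that*

$$\mu=m\otimes e_1\otimes\dots\otimes e_r\ne0.$$

*Let $\varepsilon,\delta\in(0,\frac12]$ and $L=\log(kqr/\delta)$. A randomised algorithm that handles only subsets of clique and separator frames computes basic assignments $\hat m_1,\dots,\hat m_r$ in an expected number*

$$O\big(qF+kr^3q^2L^2/\varepsilon^2\big)$$

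*of operations. Each $\hat m_i$ has an expected number $O(qL^2/\varepsilon^2)$ of focal elements. With probability at least $1-\delta$, every $\hat m_i$ is within $\Delta$-distance $\varepsilon$ of the normalisation of $\mu^{\downarrow K_i}$.*

**Proof.** We may normalise each $e_i$. Draw $B_1,\dots,B_r$ as in Section 1.3, and draw $E_i$ from $e_i$ independently. Then $\mu$ is the law of the join of all the sets $B_i\cap E_i$, with the empty outcome ignored.

**A. Exact messages.** For a directed edge $ij$ of the join tree, join the sets $B_l\cap E_l$ on the side of $i$ and project the result onto $S_{ij}$. Call this set $G_{ij}$. Write $l\sim i$ for adjacency. The two sides of an edge share only the variables of its separator, so

$$G_{ij}=\Big((B_i\cap E_i)\bowtie\mathop{\bowtie}_{l\sim i,\ l\ne j}G_{li}\Big)^{\downarrow S_{ij}}.$$

For a focal element $D$ of $m^{\downarrow S_{ij}}$, let $M_{ij}(D)$ be the law of $G_{ij}$ given $B_i^{\downarrow S_{ij}}=D$, again ignoring the empty outcome. By the Markov property, given $B_i=B$, the sets $E_i$ and $G_{li}$ ($l\sim i$) are independent, and $G_{li}$ has law $M_{li}(B^{\downarrow S_{li}})$. Therefore

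$$M_{ij}(D)=\sum_{B:\,B^{\downarrow S_{ij}}=D}\frac{m^{\downarrow K_i}(B)}{m^{\downarrow S_{ij}}(D)}\Big([B]\otimes e_i\otimes\bigotimes_{l\sim i,\ l\ne j}M_{li}(B^{\downarrow S_{li}})\Big)^{\downarrow S_{ij}},\tag{6}$$

$$\mu^{\downarrow K_i}=\sum_Bm^{\downarrow K_i}(B)\ [B]\otimes e_i\otimes\bigotimes_{l\sim i}M_{li}(B^{\downarrow S_{li}}).\tag{7}$$

**B. The algorithm.** Put $\varepsilon'=\varepsilon/(16r)$. Compress each $e_i$ with accuracy $\varepsilon'$. Evaluate (6) in an inward and an outward pass, and then evaluate (7). For each $B$, intersect the list for $e_i$ with $B$ and extend the incoming messages vacuously to $\mathbf X_{K_i}$. Carry out each remaining combination by Proposition 6, and compress each completed sum, always with accuracy $\varepsilon'$.

Suppose that node $i$ has degree $d_i$. In the inward pass, multiply the factors one at a time. In the outward pass, first compute all products of initial and of final segments of the list of factors. A product omitting one message then takes one further combination. This uses $O(d_i)$ compressions for each $B$. Each product obtained involves each of its factors once, and at most $d_i$ of these compressions.

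Finally, compress each approximation to (7) with accuracy $\varepsilon/4$ and normalise it. There are $O(kr)$ compressions in all. Choose their failure probabilities equal, with sum at most $\delta$.

**C. Accuracy and cost.** Suppose that no compression fails. By Proposition 1, errors add under combination, and the error of a sum is at most the largest error of its terms. By induction, each message from $i$ to $j$ has error at most $\varepsilon'\sum_l(d_l+2)$, where $l$ ranges over the side of $i$. The extra 2 accounts for compressing $e_l$ and the sum. Likewise, (7) has error at most $4r\varepsilon'=\varepsilon/4$. The last compression adds at most $\varepsilon/4$, and normalisation at most doubles the total.

Each compressed list has expected length $O(\Lambda)$, where $\Lambda=qr^2L^2/\varepsilon^2$. Projecting, extending or intersecting one set costs $O(q)$. The sums along one directed edge contain at most $k$ lists altogether, and so does each sum (7). By Proposition 6, the expected total cost is $O(qF+krq\Lambda)$. $\square$

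**Proof of Theorem 1(a).** The final assignment of the network is the conjunctive combination of the assignments of its steps. Repeat cliques so that each step has its own, and put vacuous assignments on the others. Theorem 2, with vacuous $m$, $k=1$, $r\le2N$ and $F=O(N)$, gives part 1.

For part 2, the first party computes the marginal of its segment on $\mathbf X_S$. By Proposition 6 and Markov's inequality, some list of $P=O(q_S\log^2q_S)$ sets is within distance 0.1 of this marginal. Every positive plausibility of the list lies between $c^{-N}$ and $c^N$, for a constant $c$ depending on the calculus. Drop the masses below $c^{-N}/(100P)$ and round the others within one per cent. Each entry now takes $O(q_S+\log N)$ bits, and the distance is below 0.15.

The second party receives this list, applies its own steps and normalises. By Proposition 1 it obtains the plausibilities of the queried values within a factor $e^{0.3}$. This separates 0.9 from 0.1. $\square$

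**Remark 3.** An output that is accurate for all events needs $\Omega(q^2)$ bits in general. Bounds of this kind are known (see [4]), and we recall a short argument. Split the frame into $U$ and $V$, each of size $h$. Take $2^{\Omega(h)}$ subsets of $U$ whose pairwise symmetric differences have size at least $h/4$. For a map $\varphi$ from $V$ to this family, give mass $1/h$ to each set $\{u\}\cup\{v:u\in\varphi(v)\}$, $u\in U$. Then $Pl(A\cup\{v\})=|A\cup\varphi(v)|/h$ for $A\subseteq U$. If $\varphi(v)\ne\varphi'(v)$, the two plausibility functions differ by at least $1/8$ for $A=\varphi(v)$ or for $A=\varphi'(v)$. There are $2^{\Omega(h^2)}$ such maps.

**Remark 4.** Theorem 2 approximates beliefs only additively, and a relative guarantee would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Take the network of Theorem 1(b), part 1, with $\alpha=0$. Omit its observations, and let $z$ be the running conjunction of the variables that would have been observed. All remaining steps are conjunctive. The omitted observations retain exactly the focal elements on which $z$ is identically 1. So $Bel(z=1,b_1=1)/Bel(z=1,b_1=0)$ is at least 18 for satisfiable formulas and at most $1/18$ otherwise.

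## 6. Conclusions

Every rule studied here commutes with marginalisation, so every one of them is local in the algebraic sense. Their costs are nevertheless very different. Within the calculi of Definition 2, Dempster's rule needs messages of nearly quadratic length in the number of configurations. Any other rule, however close to Dempster's, can require exponential length and makes inference NP-hard at logarithmic treewidth.

The difference lies in what a rule can learn about a focal element. A conjunctive network ultimately asks only whether it meets some set, so relative accuracy of plausibilities is enough. Any other rule can question the same focal element again and again.

For compositional models, the difficulty is the passage from a belief network to a decomposable model. When the decomposable model is given explicitly, local evidence of positive plausibility can be incorporated approximately in polynomial time.

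The dichotomy does not cover operations that remain nonlinear before normalisation, such as conditioning all compatible probability measures and taking their envelope. We also do not know whether Theorem 2 has a deterministic counterpart with running time polynomial in $q$.
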